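# The price of tick-based selection of cyclic models in paired comparisons data

Claude

*Autonomous unpublished manuscript*

## Abstract

The cyclic part of a preference profile is a linear combination of cyclic triads, and a representation with the fewest triads is called a minimal model. Tick-based procedures search for such a model among the ticked triads, that is, the triads containing a pair on which the cyclic part is nonzero. They are motivated by the assertion that some minimal model consists of ticked triads. We show that this assertion is false and determine what the restriction costs for complete comparison graphs. Over all numbers of items and all profiles of minimal size $s$, the largest number of ticked triads needed is $3s/2-\Theta(s^{1/3})$. The lower bound comes from profiles on diamond graphs, for which both sizes are computed exactly. We also show that triads without ticks make up less than half of any minimal model, and that their share can approach one half even when the minimal model is unique. For selectors that cover the true cyclic component in large samples, the best worst-case relative model size is therefore $3/2$ if they choose among ticked triads. It is $3$ if they use the tick-table alone.

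## 1 Introduction

Paired comparisons are used to rank teams, products and other alternatives. The usual models explain each comparison by a difference of merits, and so cannot describe preferences that run in circles. When such preferences are present, one would like to describe them with as few additional terms as possible.

Suppose that each pair among $K$ items is compared $m$ times, with outcomes

$$Y_{ijk}=\nu_{ij}+\epsilon_{ijk},\qquad 1\le i<j\le K,\quad 1\le k\le m. \tag{1}$$

The errors are IID with mean zero and finite variance $\sigma^2$, and $\nu_{ji}=-\nu_{ij}$. The preference profile $\boldsymbol\nu$ is the orthogonal sum of a vector of merit differences and a cyclic component $\boldsymbol\nu_{\rm cyclic}$. The latter is a combination of cyclic triads, usually in many ways.

Two lines of work are relevant. The first is concerned with modeling. The decomposition is due to Jiang et al. (2011) and Saari (2014). It underlies the lack-of-fit tests of Singh and Davidov (2026) and the Bayesian model of Okahara et al. (2026). Closest to this paper is Singh and Davidov (2024), henceforth SD, who seek a representation with the fewest triads. They give a triad one *tick* for each of its pairs on which $\boldsymbol\nu_{\rm cyclic}$ is nonzero. Their forward tick-based selection (FTBS) considers only triads with at least one tick. The first assertion of their Theorem 2.2 is that some minimal model has no triad without ticks. If it were true, a sufficiently careful search among ticked triads would lose nothing.

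The second line studies the analogous topological problem of filling a cycle with few simplices. We borrow two devices from it, coning from a vertex and collapsing vertices; see Sleator et al. (1988) and Doyle et al. (2025). Our examples use diamond graphs, a familiar source of lower bounds for metric embeddings (Gupta et al., 2004), whose cycle spaces were analyzed by Dilworth et al. (2020). Coning shows that the restriction to ticked triads costs at most a factor of three. We know of no better valid upper bound, and of no earlier example in which it costs anything.

Our contributions are the following.

1. We prove that a profile of minimal size $s$ needs $3s/2-\Theta(s^{1/3})$ ticked triads in the worst case. The ratio $3/2$ is approached by profiles with a unique minimal model, and the assertion of SD already fails with nine items.

2. We show that $1/2$ is the sharp bound on the share of triads without ticks in a minimal model, even among unique minimal models.

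3. We derive matching large-sample bounds on the parsimony of selectors built on the tick-table. For normal errors, we show that the obstruction is already present with a number of comparisons polynomial in $K$.

Section 2 contains the structural results and Section 3 their consequences for model selection. Section 4 works through the nine-item example, and Section 5 is a discussion. All theorems are proved in the Supplement.

## 2 Minimal models and ticked models

### 2.1 Triads, ticks and cones

Let $\boldsymbol e_{ij}$, $i<j$, be the standard basis of $\mathbb R^{K(K-1)/2}$, and put $\boldsymbol e_{ji}=-\boldsymbol e_{ij}$ and $\boldsymbol e_{ii}=\boldsymbol 0$. The cyclic subspace is

$$\mathcal C=\Big\{\boldsymbol\nu:\ \sum_{j\ne i}\nu_{ij}=0\ \text{ for all } i\Big\},\qquad \dim\mathcal C=\binom{K-1}{2}.$$

The merits play no role in this section, so we take $\boldsymbol\nu\in\mathcal C$. A *triad* is a set of three items, and its *sides* are its three pairs. Up to sign, the triad $\{i,j,k\}$ determines the vector

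$$\boldsymbol c_{(i,j,k)}=\boldsymbol e_{ij}+\boldsymbol e_{jk}+\boldsymbol e_{ki}\in\mathcal C .$$

This expression vanishes if two indices coincide. For a set $X$ of triads, ${\rm span}(X)$ is the span of their vectors, and $X$ is a *model* for $\boldsymbol\nu$ if $\boldsymbol\nu\in{\rm span}(X)$.

**Definition 2.1.** The *tick graph* $G(\boldsymbol\nu)$ has as edges the pairs with $\nu_{ij}\neq0$, which are called ticked pairs. The number of ticks of a triad is the number of its ticked sides, and the triad is *ticked* if this number is positive. Let $s(\boldsymbol\nu)$ be the least size of a model for $\boldsymbol\nu$. A model of that size is *minimal*. Let $\tau(\boldsymbol\nu)$ be the least size of a model consisting of ticked triads.

The tick graph carries the same information as the tick-table of SD. The vectors of a minimal model are linearly independent, and their coefficients are nonzero. Write $|G|$ for the number of edges of a graph and $\Delta(G)$ for its maximum degree. The following is the standard cone bound; compare Proposition 2 of Doyle et al. (2025).

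**Fact 2.1.** *For every $\boldsymbol\nu\in\mathcal C$ and every item $v$,*

$$\boldsymbol\nu=\sum_{i<j}\nu_{ij}\,\boldsymbol c_{(v,i,j)}. \tag{2}$$

*Hence, if $\boldsymbol\nu\ne\boldsymbol0$ and $G=G(\boldsymbol\nu)$,*

$$s(\boldsymbol\nu)\le\tau(\boldsymbol\nu)\le |G|-\Delta(G)\le 3s(\boldsymbol\nu)-2. \tag{3}$$

Indeed, the two sides of (2) differ by $\sum_i\boldsymbol e_{vi}\sum_{j\neq i}\nu_{ij}=\boldsymbol0$. For (3), take $v$ of maximum degree. That degree is at least two, and every ticked pair is a side of some triad in any model.

### 2.2 The price of ticks

In this notation, SD assert that $\tau(\boldsymbol\nu)=s(\boldsymbol\nu)$. We now construct profiles for which the two differ.

For a graph $G$, let $G^\diamond$ be obtained by replacing each edge $uv$ with two paths $u,w,v$ and $u,w',v$. The items $w,w'$ are new and are used for that edge only. The diamond graph $D_{\ell,d}$ is the result of applying this operation $d$ times to a cycle of length $\ell$. It has $\ell4^d$ edges and $\ell(2\cdot4^d+1)/3$ vertices.

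Let $\mathcal Z(G)$ be the space of vectors in $\mathcal C$ that vanish off the edges of $G$. Call $\boldsymbol\nu\in\mathcal Z(G)$ *generic* if it lies in no proper subspace of $\mathcal Z(G)$ defined by rational linear equations. Almost every element of $\mathcal Z(G)$ is generic.

**Theorem 2.1.** *Let $\ell\ge3$ and $d\ge0$, and let $\boldsymbol\nu\in\mathcal Z(D_{\ell,d})$ be generic. Then $G(\boldsymbol\nu)=D_{\ell,d}$ and*

$$s(\boldsymbol\nu)=\frac{\ell(2\cdot4^d+1)}{3}-2,\qquad \tau(\boldsymbol\nu)=\ell4^d-2^{d+1}.$$

*If $\ell=3$, the minimal model is unique.*

Thus, on diamond graphs, no choice of ticked triads improves on the cone (2), although a minimal model is about one third smaller when $d$ is large. To see whether worse examples exist, define

$$T(s)=\max\{\tau(\boldsymbol\nu):\ K\ge3,\ \boldsymbol\nu\in\mathcal C,\ s(\boldsymbol\nu)=s\}.$$

Our main result determines $T(s)$ up to the constant in its second-order term.

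**Theorem 2.2.** *For every $s\ge1$,*

$$\frac32s-16\,s^{1/3}\ \le\ T(s)\ \le\ \frac32s-\frac1{18}\,s^{1/3}.$$

To prove the upper bound, we rewrite a minimal model layer by layer, starting from the ticked pairs, and then cone what remains. The cost of a triad can double with each layer. Stopping after a geometrically distributed number of layers gives an expected cost of at most $3/2$ per triad.

The exponent $1/3$ comes from a stability argument. Let $g=3s/2-\tau$. All but $O(g)$ triads must then follow the diamond pattern. This pattern doubles degrees from one layer to the next, while (3) forces the maximum degree to be $O(g)$. Together these facts give $s=O(g^3)$.

### 2.3 Triads without ticks

A related question is how much of a minimal model can be missing from the tick-table.

**Theorem 2.3.** *Fewer than half of the triads in a minimal model of a nonzero $\boldsymbol\nu\in\mathcal C$ have no ticks. Conversely, for every integer $L\ge4$ there is a profile whose minimal model is unique, has size $2L^3-2L^2-L$, and contains $L^3-3L^2$ triads with no ticks.*

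Discarding the empty columns of the tick-table may therefore discard almost half of a unique minimal model.

## 3 Model selection

We return to model (1). Let $\widehat{\boldsymbol\nu}$ be the vector of sample means and $\widehat{\boldsymbol\nu}_{\rm cyclic}$ its projection on $\mathcal C$. A *selector* returns a set $\widehat X$ of triads. Write $s$ and $\tau$ for $s(\boldsymbol\nu_{\rm cyclic})$ and $\tau(\boldsymbol\nu_{\rm cyclic})$. Following SD, we assess a selector by its coverage and by its relative size $\mathbb E|\widehat X|/s$.

### 3.1 Large-sample limits on parsimony

Fix $K$ and let $m\to\infty$. An estimated tick graph $\widehat G$ is consistent if $\mathbb P\{\widehat G=G(\boldsymbol\nu_{\rm cyclic})\}\to1$ for every $\boldsymbol\nu$.

**Definition 3.1.** A selector is *covering* if $\mathbb P\{\boldsymbol\nu_{\rm cyclic}\in{\rm span}(\widehat X)\}\to1$ for every $\boldsymbol\nu$. It is *tick-based* if every member of $\widehat X$ has a side in a consistent $\widehat G$. It is *table-based* if $\widehat X$ is a fixed function of a consistent $\widehat G$.

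A tick-based selector may use all of the data, and unlimited computation, in choosing among the ticked triads. Vanilla and pruned FTBS are tick-based when the levels of their edgewise tests tend to zero and the powers tend to one.

**Theorem 3.1.** *Fix $K$ and suppose $\boldsymbol\nu_{\rm cyclic}\ne\boldsymbol0$. The following statements about $|\widehat X|$ hold with probability tending to one as $m\to\infty$.*

*(i) Some covering selector has $|\widehat X|=s$ at every profile.*

*(ii) Every covering tick-based selector has $|\widehat X|\ge\tau$, and some such selector has $|\widehat X|=\tau$ at every profile.*

*(iii) Some covering table-based selector has $|\widehat X|\le3s-2$ at every profile. If $K\ge3$ and $K\equiv1$ or $3\pmod 6$, there is a profile at which every covering table-based selector has $|\widehat X|\ge3(1-2/K)s$.*

Since $|\widehat X|$ is bounded for fixed $K$, these statements carry over to limits of expectations. Take the worst case over $K$ and $\boldsymbol\nu$. By Theorems 2.2 and 3.1, the best limiting relative size is then exactly $1$ for unrestricted selectors, $3/2$ for tick-based selectors and $3$ for table-based selectors. In particular, adding backward deletion or an information criterion to FTBS cannot bring it below $3/2$ while it remains covering and tick-based.

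### 3.2 Polynomial sample sizes

Theorem 2.1 concerns exact representation. It leaves open the possibility that a small ticked model fits so well that only exponentially many comparisons could reject it. The next result excludes this.

The lack-of-fit statistic of SD for a set $X$ is, in the balanced design (1),

$$R_X=m\,{\rm dist}\big(\widehat{\boldsymbol\nu}_{\rm cyclic},{\rm span}(X)\big)^2.$$

For normal errors, $R_X/\sigma^2$ has a chi-square null distribution.

**Theorem 3.2.** *For each $\varepsilon\in(0,1/2)$ there is a constant $A$ with the following property. For all large $d$ and $K=2\cdot4^d+1$, there is a $\boldsymbol\nu\in\mathcal C$ with a unique minimal model of size $s=K-2$, and with nonzero entries between $K^{-2}$ and $K$ in absolute value, such that*

$${\rm dist}(\boldsymbol\nu,{\rm span}(X))\ge K^{-A}$$

*for every set $X$ of at most $(3/2-\varepsilon)s$ ticked triads. If the errors are normal, $\sigma$ is known and $m\ge\sigma^2K^{2A+3}$, then the lack-of-fit test at any fixed level rejects all these sets simultaneously, with probability tending to one as $d\to\infty$.*

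We have made no attempt to optimize $A$.

## 4 Illustrative example

Let $K=9$ and $(\alpha_1,\alpha_2,\alpha_3)=(2^{-1/2},3^{-1/2},5^{-1/2})$, and put

$$\begin{aligned}\boldsymbol\nu=\boldsymbol c_{(1,2,3)}&+\alpha_1\boldsymbol c_{(1,4,2)}+(1-\alpha_1)\boldsymbol c_{(1,5,2)}\\&+\alpha_2\boldsymbol c_{(2,6,3)}+(1-\alpha_2)\boldsymbol c_{(2,7,3)}\\&+\alpha_3\boldsymbol c_{(3,8,1)}+(1-\alpha_3)\boldsymbol c_{(3,9,1)}.\end{aligned}$$

The preferences form the loop $1\succ\{4,5\}\succ2\succ\{6,7\}\succ3\succ\{8,9\}\succ1$. All other pairs are tied, so the triad $\{1,2,3\}$ has no ticks.

The tick graph is $D_{3,1}$. In a basis of $\mathcal Z(D_{3,1})$ consisting of one hexagon and three 4-cycles, $\boldsymbol\nu$ has coordinates $1,\alpha_1,\alpha_2,\alpha_3$. These are linearly independent over $\mathbb Q$, so $\boldsymbol\nu$ is generic. By Theorem 2.1, the seven displayed triads are the only minimal model, and eight ticked triads are needed.

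The example also locates the gap in the argument of SD. They remove a triad without ticks by exchanging two triads that cancel on a common side for two others. Here three triads cancel on each side of $\{1,2,3\}$, and the exchange no longer preserves size.

Vanilla FTBS, which adds whole blocks of triads with three, two and one ticks in that order, does considerably worse. No triad has three ticks. Place the six groups of the loop at consecutive points of $\mathbb Z/6$. Let $\omega_{ij}\in\{-2,\dots,2\}$ be the displacement from $i$ to $j$, with $\omega_{ij}=0$ for opposite points. Then $\boldsymbol\omega$ is orthogonal to every triad with two ticks, while $\boldsymbol\omega^\top\boldsymbol\nu=6$. So the last block is needed.

Every triad without ticks contains two items with a common neighbor, and coning from that neighbor expresses it by ticked triads. The ticked triads therefore span $\mathcal C$. With a consistent tick-table and consistent lack-of-fit tests, vanilla FTBS selects the full model, with 28 triads.

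Table 1 shows how the unavoidable loss grows along the family.

**Table 1.** Exact sizes for generic profiles on $D_{3,d}$.

| $d$ | $K$ | $s$ | $\tau$ | $\tau/s$ |
|---|---|---|---|---|
| 1 | 9 | 7 | 8 | 1.14 |
| 2 | 33 | 31 | 40 | 1.29 |
| 3 | 129 | 127 | 176 | 1.39 |
| 4 | 513 | 511 | 736 | 1.44 |
| 5 | 2049 | 2047 | 3008 | 1.47 |

## 5 Discussion

Ticked triads always span the cyclic component, by Fact 2.1. This is all that the coverage statement in Theorem 3.3 of SD needs from their Theorem 2.2, so our examples do not contradict that statement. What the restriction can lose is minimality, and the loss is at most one half of the minimal size.

The results concern model size in the worst case, and not estimation risk. The diamond profiles are generic given their tick-table, but their triad coefficients cancel exactly on the unticked sides. Some cancellation is necessary, since without it every triad of a minimal model has three ticks.

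Several questions remain. The selectors in Theorem 3.1(i) and (ii) use exhaustive search, and we have not determined the best relative size attainable in polynomial time. Our lower bound does not apply to procedures that recompute the tick-table from residuals, which may therefore be a useful refinement of FTBS. Finally, the constants multiplying $s^{1/3}$ in Theorem 2.2 are far apart.

---

# Supplement

## A Proofs

We write $\boldsymbol c_t$ for the vector of a triad $t$, with an arbitrary fixed sign. The vector of a walk is the sum of $\boldsymbol e_{xy}$ over its steps $(x,y)$.

A map $\phi$ from items to items induces the linear map $\boldsymbol e_{ij}\mapsto\boldsymbol e_{\phi(i)\phi(j)}$, also denoted by $\phi$. It sends $\boldsymbol c_{(i,j,k)}$ to $\boldsymbol c_{(\phi(i),\phi(j),\phi(k))}$. We say that $\phi$ *kills* a triad if it identifies two of its items. If $X$ is a model for $\boldsymbol\nu$, the images of its surviving triads form a model for $\phi\boldsymbol\nu$.

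### Proof of Theorem 2.1

Two lemmas are needed. A *2-tree* is a graph built from a triangle by repeatedly joining a new vertex to both ends of an existing edge.

**Lemma A.1.** *Let $G$ be 2-connected with $N$ vertices, and suppose ${\rm span}(X)\supseteq\mathcal Z(G)$. Then $|X|\ge N-2$. In case of equality, $X$ is the set of triangles of a 2-tree containing $G$.*

**Proof.** Split $X$ into its connected classes under the relation of sharing a side. Different classes have disjoint sets of sides. The vector of a cycle of $G$ is therefore a sum of elements of $\mathcal C$ with disjoint supports, one from each class. No proper subset of the edges of a cycle supports a nonzero element of $\mathcal C$. Hence all edges of the cycle are sides in one class.

Any two edges of $G$ lie on a common cycle, so one class covers all of $G$. Order this class so that each triad after the first shares a side with an earlier one. Each such triad introduces at most one item, whence $N\le|X|+2$. If equality holds, the class is all of $X$ and each such triad introduces exactly one item. This is the construction of a 2-tree, and each step creates exactly one triangle. ∎

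Fix a set of items containing all the graphs below. Let $\tau(G)$ be the least number of triads, each having a side in $G$, whose span contains $\mathcal Z(G)$.

**Lemma A.2.** *For every graph $G$, we have $\tau(G^\diamond)\ge2\tau(G)+2|G|$.*

**Proof.** Orient each edge $e=uv$ of $G$, and let $w_e,w'_e$ be its new items. Let $\phi_1$ send $w_e,w'_e$ to $u$, and let $\phi_2$ send them to $v$, for every $e$. Both maps fix all other items. Split the edges of $G^\diamond$ into the set $E_1$ of all edges $uw_e,uw'_e$ and the set $E_2$ of all edges $w_ev,w'_ev$. The map $\phi_k$ collapses each edge of $E_k$ and sends each other edge to an edge of $G$. It maps $\mathcal Z(G^\diamond)$ onto $\mathcal Z(G)$.

Let $X$ attain $\tau(G^\diamond)$. For $k=1,2$, let $X_k$ consist of the members of $X$ that survive $\phi_k$. Each member of $X$ has a side in $E_1\cup E_2$, so $X_1$ and $X_2$ are disjoint. Put $X_0=X\setminus(X_1\cup X_2)$.

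The image under $\phi_k$ of a member of $X_k$ has a side in $G$, and the span of these images contains $\mathcal Z(G)$. The family $(\phi_k\boldsymbol c_t)_{t\in X_k}$ thus has rank at least $\tau(G)$. Its space of linear relations has dimension at most $|X_k|-\tau(G)$.

Let $\boldsymbol z_e$ be the vector of the 4-cycle $u,w_e,v,w'_e$. Choose a linear map $\alpha\mapsto\gamma(\alpha)$ from $\mathbb R^{|G|}$ to $\mathbb R^X$ such that

$$\sum_e\alpha_e\boldsymbol z_e=\sum_{t\in X}\gamma_t(\alpha)\,\boldsymbol c_t. \tag{A.1}$$

Since $\phi_k\boldsymbol z_e=\boldsymbol0$, the restriction of $\gamma(\alpha)$ to $X_k$ is one of the relations just counted. Let $W_k$ be the space of those $\alpha$ for which this restriction vanishes. Let $S_k$ be the set of edges $e$ with $\alpha_e\ne0$ for some $\alpha\in W_k$. Then

$$|S_k|\ge\dim W_k\ge|G|-|X_k|+\tau(G). \tag{A.2}$$

Take $e\in S_1$ and $\alpha\in W_1$ with $\alpha_e\neq0$. The left side of (A.1) is nonzero on $w_ev$, so this edge is a side of some $t$ with $\gamma_t(\alpha)\ne0$. Now $t\notin X_1$ by the choice of $\alpha$, and $t\notin X_2$ because $t$ has a side in $E_2$. Thus $t\in X_0$. The same argument applies to $w'_ev$ and, for $e\in S_2$, to $uw_e$ and $uw'_e$.

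The triads of $X_0$ therefore cover at least $2|S_1|+2|S_2|$ distinct edges of $G^\diamond$. Each covers at most two, since $G^\diamond$ is bipartite. By (A.2),

$$|X_0|\ge|S_1|+|S_2|\ge2|G|+2\tau(G)-|X_1|-|X_2|,$$

which is the claim. ∎

**Proof of the theorem.** Doubling and subdividing edges preserve 2-connectivity, so $D_{\ell,d}$ is 2-connected. Every edge lies on a cycle, and hence a generic $\boldsymbol\nu$ is nonzero on every edge. Spans of triads are rational subspaces. Therefore $X$ is a model for $\boldsymbol\nu$ if and only if ${\rm span}(X)\supseteq\mathcal Z(D_{\ell,d})$. In particular, $\tau(\boldsymbol\nu)=\tau(D_{\ell,d})$.

Lemma A.1 gives $\tau(D_{\ell,0})\ge\ell-2$. Lemma A.2 and induction then give $\tau(D_{\ell,d})\ge\ell4^d-2^{d+1}$. The vertices of the initial cycle have degree $2^{d+1}$, so (3) gives the reverse inequality.

To find $s(\boldsymbol\nu)$, begin with the $\ell-2$ triads of a cone over the initial cycle. Whenever a new item $w$ is placed on an edge $uv$, add $\{u,w,v\}$. Call the resulting set $X^*$. Subtracting multiples of the newest triads turns any element of $\mathcal Z(D_{\ell,j+1})$ into an element of $\mathcal Z(D_{\ell,j})$. Hence $X^*$ is a model. Its size is the number of vertices minus two, which is minimal by Lemma A.1.

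Finally, let $\ell=3$ and let $X$ be any minimal model. By Lemma A.1, it is the set of triangles of a 2-tree $H\supseteq D_{3,d}$. Two nonadjacent vertices of a 2-tree can be separated by deleting two other vertices, namely those to which the later one was joined. Indeed, each subsequent vertex is joined to the ends of an edge and cannot reconnect them.

If $uv$ is an edge of $D_{3,j}$ with $j<d$, then $D_{3,d}$ contains three internally disjoint paths from $u$ to $v$. Two pass through the new items of $uv$, and the third comes from the rest of a cycle of $D_{3,j}$ through $uv$. So $uv$ is an edge of $H$. Thus $H$ contains every side of every member of $X^*$, and $X^*\subseteq X$. The sizes agree, so $X=X^*$. ∎

### Proof of Theorem 2.2: the lower bound

**Lemma A.3.** *If the ticked pairs of nonzero $\boldsymbol\nu_1,\boldsymbol\nu_2\in\mathcal C$ involve disjoint sets of items, then $s(\boldsymbol\nu_1+\boldsymbol\nu_2)=s(\boldsymbol\nu_1)+s(\boldsymbol\nu_2)$, and likewise for $\tau$.*

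**Proof.** Unions of models give one inequality. For the other, partition the items into $V_1,V_2$ so that the ticked pairs of $\boldsymbol\nu_k$ lie in $V_k$. Let $\phi_k$ fix $V_k$ and send all other items to one item of $V_k$. Then $\phi_k(\boldsymbol\nu_1+\boldsymbol\nu_2)=\boldsymbol\nu_k$.

Each triad has at least two items in exactly one $V_k$ and is killed by the other map. Its ticked sides, if any, lie in $V_k$ and are fixed by $\phi_k$. A model for the sum therefore yields models for $\boldsymbol\nu_1$ and $\boldsymbol\nu_2$ of no greater total size, and these are ticked if the original was. ∎

Put $k_d=(2\cdot4^d+1)/3$. By Theorem 2.1, a generic profile on $D_{\ell,d}$ has $s(\boldsymbol\nu)=\ell k_d-2$ and

$$\tfrac32s(\boldsymbol\nu)-\tau(\boldsymbol\nu)=\ell/2+2^{d+1}-3. \tag{A.3}$$

Given $s\ge1$, choose $d$ with $8^d\le s<8^{d+1}$ and let $\ell=\lfloor(s+2)/k_d\rfloor$. Since $3k_d\le8^d+2$ and $8^{d+1}+1\le12\cdot2^dk_d$, we have $3\le\ell\le12\cdot2^d$. So (A.3) is at most $8\cdot2^d$.

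The remainder $s-(\ell k_d-2)$ is nonnegative and less than $k_d\le8^d$. If it is positive, repeat the construction for the remainder on new items, with a strictly smaller $d$. By Lemma A.3, the sum of the resulting profiles has minimal size $s$. The gaps (A.3) add up to at most $8\sum_{j\le d}2^j\le16s^{1/3}$. ∎

### Proof of Theorem 2.2: the upper bound

Fix $\boldsymbol\nu\ne\boldsymbol0$ and a minimal model $X$, with $\boldsymbol\nu=\sum_{t\in X}\gamma_t\boldsymbol c_t$. Write $s=|X|$, $\tau=\tau(\boldsymbol\nu)$, $G=G(\boldsymbol\nu)$ and $g=3s/2-\tau$.

A sequence $P=(t_1,\dots,t_r)$ of distinct members of $X$ is *admissible* if each $t_j$ has at least two sides that are ticked or are sides of earlier members. A pair is *reached* if it is ticked or is a side of a member of $P$.

Reached pairs are given lengths $\lambda$ as follows. Ticked pairs have length one. A pair first reached by $t_j$ has the sum of the lengths of the other two sides of $t_j$. Let $B(P)$ be the set of reached pairs that are sides of members of $X\setminus P$.

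**Lemma A.4.** *For every admissible $P$,*

$$\tau\le F(P):=\sum_{t\in P}\min_{e\subset t}\lambda(e)+\sum_{e\in B(P)}\lambda(e).$$

**Proof.** Let $U_j={\rm span}(t_1,\dots,t_j)$. For each pair $uv$ reached by step $j$, there is a walk in $G$ from $u$ to $v$, of length $\lambda(uv)$, whose vector $\boldsymbol\pi_{uv}$ satisfies $\boldsymbol\pi_{uv}-\boldsymbol e_{uv}\in U_j$. For a ticked pair, take the edge itself. For a new side of $t_j$, concatenate the walks of the other two sides.

A shortest side $uv$ of $t_j=\{u,v,x\}$ is reached before step $j$. Summing over the steps $(y,y')$ of its walk and telescoping gives

$$\boldsymbol c_{(u,v,x)}=\sum_{(y,y')}\boldsymbol c_{(y,y',x)}-(\boldsymbol\pi_{uv}-\boldsymbol e_{uv}).$$

The sum involves at most $\lambda(uv)$ triads, all ticked, and the last term lies in $U_{j-1}$. By induction, $U_r$ lies in the span of at most $\sum_{t\in P}\min_{e\subset t}\lambda(e)$ ticked triads.

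Now let $\boldsymbol\nu'=\sum_{t\in X\setminus P}\gamma_t\boldsymbol c_t=\boldsymbol\nu-\sum_{t\in P}\gamma_t\boldsymbol c_t$. The two expressions together show that $\boldsymbol\nu'$ is supported on $B(P)$. Replace each $\boldsymbol e_{uv}$ in $\boldsymbol\nu'$ by $\boldsymbol\pi_{uv}$ to obtain $\boldsymbol\nu''$. Then $\boldsymbol\nu-\boldsymbol\nu''\in U_r$, so $\boldsymbol\nu''\in\mathcal C$. Moreover, $\boldsymbol\nu''$ is supported on at most $\sum_{e\in B(P)}\lambda(e)$ edges of $G$. By (2), it is a combination of at most that many ticked triads. ∎

**Step 1: levels and the factor $3/2$.** Give the ticked pairs level $0$. For $i=1,2,\dots$, give level $i$ to each pair that has no level yet and is a side of a member of $X$ whose other two sides have levels below $i$. The remaining pairs have level $\infty$. Write $h(e)$ for the level of $e$.

For $t\in X$, let $a(t)\le b(t)\le h(t)$ be the levels of its sides, so that $h(t)\le b(t)+1$. Call $t$ *rising* if $b(t)<h(t)$ and *flat* otherwise. Let $z$ be the number of flat triads.

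A rising triad has a top side, of finite level $h(t)$, and two lower sides. It is a *producer* of its top side and a *consumer* of its lower sides. It is *balanced* if $a(t)=b(t)$. Let $p(e)$ and $q(e)$ be the numbers of producers and consumers of $e$. Every pair of finite positive level has a producer.

Let $P_i$ list the triads with $h(t)\le i$ in increasing order of $h(t)$. For each value of $h(t)$, put the unbalanced rising triads first, then the balanced ones, then the flat ones. This sequence is admissible and reaches exactly the pairs of level at most $i$. By induction, these pairs satisfy

$$\lambda(e)\le2^{h(e)},\qquad\text{and}\qquad\lambda(e)\le\tfrac34\,2^{h(e)}\ \text{ if $e$ has an unbalanced producer}. \tag{A.4}$$

Charge each $t\in P_i$ the amount $2^{a(t)}$. Charge each $t\in X\setminus P_i$ the amount $2^{h(e)}$ for each of its sides $e$ with $h(e)\le i$. The total charge is

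$$f_i=\sum_{t:\,a(t)\le i}2^{a(t)}+2^i\,\#\{t\text{ rising}:\ b(t)=i\},$$

and $\tau\le F(P_i)\le f_i$.

Average over $i\ge0$ with weights $2^{-i-1}$. Each triad contributes at most $1$ through the first term, and each rising triad contributes $1/2$ through the second. Hence

$$\tau\le\sum_{i\ge0}2^{-i-1}f_i\le\frac{3s-z}{2}.$$

This already proves $\tau\le3s/2$. Putting $\delta_i=2^{-i}(f_i-\tau)\ge0$ and $\delta=\sum_i\delta_i$, we also obtain

$$\delta+z\le2g. \tag{A.5}$$

In $f_0$, each triad is charged its number of ticks, except that a triad with three ticks is charged one. Such triads are flat, so $|G|\le f_0+2z=\tau+\delta_0+2z\le\tau+4g$. Comparison with (3) gives

$$2\le\Delta(G)\le4g. \tag{A.6}$$

**Step 2: few triads depart from the diamond pattern.** Call a pair of finite level *clean* if it is not a side of a flat triad. We derive four bounds. Each uses an admissible sequence whose value of $F$ falls below a total charge $f_j$. By Lemma A.4, the saving is at most $2^j\delta_j$.

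(a) All consumers of a pair $e$ of level $i$ lie outside $P_i$. So $e$ is charged at least $q(e)$ times in $f_i$, but it occurs at most once in $B(P_i)$. Hence

$$\sum_{h(e)=i}(q(e)-1)_+\le\delta_i.$$

(b) By (A.4), each pair of level $i$ with a consumer and an unbalanced producer saves at least $2^i/4$ in $F(P_i)$. There are at most $4\delta_i$ such pairs.

(c) Consider the clean pairs $e$ of level $i\ge1$ with $p(e)=1$. Since $e$ is unticked and every $\gamma_t$ is nonzero, $e$ lies in a second member of $X$, which must be a consumer.

Delete the producers of all these pairs from $P_i$. No other member of $P_i$ contains such a pair, so the sequence stays admissible and the other lengths are unchanged. A deleted producer $t$ now accounts for at most $2^{a(t)}+2^{i-1}$, through its lower sides, in place of $2^{a(t)}$. Its top side is no longer reached, which saves a charge of $2^i$. The net saving is at least $2^{i-1}$ per pair, so there are at most $2\delta_i$ such pairs.

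(d) Consider the pairs $e$ of level $i\ge1$ that have $p(e)\ge3$, or are clean with $q(e)=0$. Append all their producers to $P_{i-1}$. Each of these producers was charged $2^{a(t)}+2^{i-1}$ in $f_{i-1}$ and now costs at most $2^{a(t)}$. The newly reached pair $e$ adds at most $2^i$. It adds nothing if it is clean with $q(e)=0$, because all triads of $X$ containing it have then been appended. Hence

$$\sum_{h(e)=i}(p(e)-2)_++\#\{e\text{ clean}:\ h(e)=i,\ q(e)=0\}\le\delta_{i-1}.$$

Call a pair *regular* if it is clean, has exactly one consumer, and either has level $0$ or has exactly two producers, both balanced. Call the other pairs of finite level *irregular*.

At most $3z$ pairs of finite level are not clean. A clean pair of level $0$ has a consumer, because it lies in some member of $X$. Every clean irregular pair is therefore counted in one of (a)–(d), and

$$\#\{\text{irregular pairs}\}\le8\delta+3z\le16g. \tag{A.7}$$

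Call a rising triad *bad* if it has an irregular side, and let $\beta$ be the number of bad triads. Since $p+q\le3+(p-2)_++(q-1)_+$, the bounds (a), (d), (A.5) and (A.7) give

$$\beta\le3(8\delta+3z)+2\delta\le52g. \tag{A.8}$$

**Step 3: the diamond pattern cannot be deep.** Define *perfect* pairs recursively. A regular pair is perfect if it has level $0$, or if all lower sides of its two producers are perfect.

Suppose an item $v$ lies in $k$ perfect pairs of level $i\ge1$. Each of their $2k$ producers has a lower side containing $v$, which is perfect and has level $i-1$. These $2k$ sides are distinct, because each has only one consumer. It follows that a perfect pair of level $i$ forces $\Delta(G)\ge2^i$.

Let $I$ be the least integer with $2^I>\Delta(G)$. Then no pair of level $I$ is perfect, and $2^I\le8g$ by (A.6).

Let $r_i$ be the number of regular pairs of level $i$, and let $u_i$ be the number of these that are not perfect. A pair counted by $u_i$ has a producer that is bad or consumes a pair counted by $u_{i-1}$. Each pair of the latter kind has one consumer. Thus $u_0=0$ and

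$$u_i\le u_{i-1}+\#\{t\text{ bad}:\ h(t)=i\}.$$

Consequently $r_I=u_I\le\beta$.

Next, the consumer of a regular pair of level $i-1$ is either bad or has a regular top side. In the second case it is balanced, so its top side has level $i$. Therefore $r_{i-1}\le4r_i+2\beta$, and iteration gives $r_0\le\frac53\,4^I\beta$.

Finally, (3), (A.7), (A.8) and $g\ge1/2$ yield

$$s\le|G|\le r_0+16g\le\tfrac53\cdot64g^2\cdot52g+64g^3\le(18g)^3.$$

Thus $g\ge s^{1/3}/18$. ∎

### Proof of Theorem 2.3

Let $n_k$ be the number of triads with $k$ ticks in a minimal model, and suppose $n_0>0$. Subtract the terms with three ticks from $\boldsymbol\nu$ to obtain $\boldsymbol\nu'\ne\boldsymbol0$. The remaining triads form a minimal model for $\boldsymbol\nu'$. The support of $\boldsymbol\nu'$ consists of pairs that are ticked for $\boldsymbol\nu$ and are sides of the remaining triads. Applying (3) to $\boldsymbol\nu'$ gives

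$$n_0+n_1+n_2\le n_1+2n_2-2.$$

Hence $n_0<n_2$, which proves the first claim. For the construction we use a lemma.

**Lemma A.5.** *Suppose $\boldsymbol\nu=\sum_{t\in X}\gamma_t\boldsymbol c_t$, where $X$ is the unique minimal model. Suppose $\nu_{uv}\neq0$ and no single term $\gamma_t\boldsymbol c_t$ has $(u,v)$ coordinate $\nu_{uv}$. Let $w$ be a new item. Then $X$ together with $\{u,w,v\}$ is the unique minimal model of $\boldsymbol\nu'=\boldsymbol\nu+\nu_{uv}\boldsymbol c_{(u,w,v)}$.*

**Proof.** Let $X'$ be a minimal model for $\boldsymbol\nu'$, so $|X'|\le|X|+1$. The maps $w\mapsto u$ and $w\mapsto v$ both send $\boldsymbol\nu'$ to $\boldsymbol\nu$. Each kills at least one member of $X'$, because $uw$ and $wv$ are ticked. Hence each kills exactly one member and sends the others bijectively onto $X$.

The only member containing $uw$, say $\{u,w,x\}$, must contribute the term $\nu_{uv}\boldsymbol c_{(u,w,x)}$. If $x\neq v$, the map $w\mapsto v$ turns this into a term $\nu_{uv}\boldsymbol c_{(u,v,x)}$ of the minimal representation of $\boldsymbol\nu$, contrary to the hypothesis. So $x=v$, and the other $|X|$ terms sum to $\boldsymbol\nu$.

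None of these terms involves $w$. Otherwise, sending $w$ to another item of that triad would give a smaller model for $\boldsymbol\nu$. By uniqueness, their triads are those of $X$. ∎

Take items $(x,i)$ with $1\le x\le L$ and $0\le i\le L$, and call $i$ the layer. Let $X$ consist of the $(L-1)L^2$ triads

$$\{(x,i-1),(y,i),(x,i+1)\},\qquad1\le x,y\le L,\quad1\le i\le L-1.$$

Their vectors are linearly independent. Indeed, in a nontrivial relation, a triad with the least middle layer $i$ would be the only one containing its side between layers $i-1$ and $i$. Furthermore, any triad all of whose sides are sides of members of $X$ belongs to $X$. It must occupy three consecutive layers, and its outer items must have the same first coordinate.

Let $\boldsymbol\nu=\sum_{t\in X}\gamma_t\boldsymbol c_t$, with coefficients linearly independent over $\mathbb Q$. The span of any model for $\boldsymbol\nu$ is rational and so contains ${\rm span}(X)$. A model of size at most $|X|$ therefore has exactly this span. All its sides are then sides of members of $X$, so it equals $X$. Thus $X$ is the unique minimal model.

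Call a side *shared* if it lies in at least two members of $X$. The shared sides are the $(L-1)L$ pairs $\{(x,i-1),(x,i+1)\}$ and the $(L-2)L^2$ pairs between layers $i-1$ and $i$ with $2\le i\le L-1$.

Apply Lemma A.5 to each shared side in turn. Its hypothesis holds because the coordinate on that side is a signed sum of at least two rationally independent coefficients, and the triads added earlier do not contain the side. Each application makes the coordinate on that side zero.

The final profile has a unique minimal model, of size

$$(L-1)L^2+(L-1)L+(L-2)L^2=2L^3-2L^2-L.$$

The $(L-3)L^2$ members of $X$ with $2\le i\le L-2$ have only shared sides, and hence no ticks. ∎

### Proof of Theorem 3.1

For fixed $K$, we have $\|\widehat{\boldsymbol\nu}_{\rm cyclic}-\boldsymbol\nu_{\rm cyclic}\|=O_P(m^{-1/2})$. So the graph $\widehat G$ of pairs with $|\widehat\nu_{{\rm cyclic},ij}|>m^{-1/4}$ is consistent.

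Call $X$ acceptable if ${\rm dist}(\widehat{\boldsymbol\nu}_{\rm cyclic},{\rm span}(X))\le m^{-1/4}$. There are finitely many sets of triads. With probability tending to one, the acceptable sets are therefore exactly the models for $\boldsymbol\nu_{\rm cyclic}$. Selecting a smallest acceptable set proves (i).

For (ii), select a smallest acceptable set whose members all have a side in $\widehat G$, or the empty set if there is none. This attains $\tau$. Conversely, the output of any covering tick-based selector is a ticked model with probability tending to one, and so has size at least $\tau$.

For (iii), the cone over $\widehat G$ from a vertex of maximum degree gives the upper bound, by Fact 2.1. If $K\equiv1$ or $3\pmod6$, the pairs can be partitioned into the sides of $K(K-1)/6$ triads (Kirkman, 1847). The sum of their vectors has a complete tick graph, and its minimal size is $s=K(K-1)/6$ because every pair must be covered.

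A generic element of $\mathcal C$ also has a complete tick graph. A covering table-based selector must therefore assign to the complete graph a set spanning $\mathcal C$. Its size is at least $\binom{K-1}2=3(1-2/K)s$. ∎

### Proof of Theorem 3.2

Write $\mathcal Z=\mathcal Z(D_{3,d})$. Given a basis of $\mathcal Z(G)$ consisting of cycles, route each cycle through the items $w_e$ and add the 4-cycles $\boldsymbol z_e$ from Lemma A.2. The result is a basis of $\mathcal Z(G^\diamond)$, since the $\boldsymbol z_e$ form a basis of the kernel of $\phi_1$ on that space.

Thus $\mathcal Z$ has a basis of $4^d$ cycles. It contains $3\cdot4^{d-i}$ cycles of length $2^{i+1}$ for each $1\le i\le d$, and one cycle of length $3\cdot2^d$. Fix an integer $J$ with $3\cdot2^{-J}\le\varepsilon/4$, and let $d\ge J$. The cycles with $i>J$, together with the last one, have total length at most $6\cdot4^d2^{-J}\le\varepsilon K/4$. Put $\eta=\varepsilon2^{-J-3}$ and $A=6/\eta$.

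Let $\boldsymbol\nu$ be a combination of the basis cycles with independent coefficients, uniform on $[0,1]$. It is almost surely generic, so Theorem 2.1 applies. Its entries are at most $K$ in absolute value. Each entry on an edge has a density bounded by one. The probability that some such entry is smaller than $K^{-2}$ in absolute value is therefore at most $3/K$.

Fix a set $X$ of at most $(3/2-\varepsilon)s$ ticked triads. We may assume that their vectors are linearly independent. Choose $k$ basis cycles that extend these vectors to a basis of ${\rm span}(X)+\mathcal Z$. Adding a cone over each chosen cycle to $X$ gives a ticked set whose span contains $\mathcal Z$. By Theorem 2.1, for large $d$ the chosen cycles have total length at least

$$\tau(D_{3,d})-|X|\ge\varepsilon K/2.$$

Hence $k2^{J+1}\ge\varepsilon K/4$, that is, $k\ge\eta K$.

Project the chosen cycles onto the orthogonal complement of ${\rm span}(X)$. The squared $k$-dimensional volume of the parallelepiped they generate is a ratio of two Gram determinants. The numerator belongs to $X$ together with the chosen cycles, and is a positive integer. The denominator belongs to $X$, and is at most $3^{|X|}$ by Hadamard's inequality. So the volume is at least $3^{-K}$.

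Given the other coefficients, the projection of $\boldsymbol\nu$ is uniform on a translate of this parallelepiped. Therefore

$$\mathbb P\{{\rm dist}(\boldsymbol\nu,{\rm span}(X))<K^{-A}\}\le3^K(2K^{-A})^k\le6^KK^{-6K}.$$

There are at most $K^{5K}$ sets $X$ to consider. By the union bound, a profile with all the stated properties exists for large $d$.

For this profile, and simultaneously for all such $X$,

$$\sqrt{R_X}/\sigma\ \ge\ \sqrt m\,\big(K^{-A}-\|\widehat{\boldsymbol\nu}-\boldsymbol\nu\|\big)/\sigma\ \ge\ K^{3/2}-O_P(K).$$

The null distributions have at most $\binom K2$ degrees of freedom. At a fixed level, the critical values for $\sqrt{R_X}/\sigma$ are thus $O(K)$, uniformly in $X$. All these sets are therefore rejected with probability tending to one. ∎
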